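# Optimal sampling designs for spectral windows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral density estimators for irregularly sampled data rely on a spectral window $H(\omega)=\sum_{j=1}^n\alpha_je^{-2\pi i\omega x_j}$, with weights chosen to make $H$ small for $W\le|\omega|\le\Omega$. We determine how much can be gained by optimizing the locations $x_j$ as well. For fixed $W/\Omega$, the least possible fraction of leaked energy is $e^{-2\gamma n}$ up to polynomial factors, where $\cosh\gamma=\sec\frac{\pi W}{\Omega+W}$. The grid of spacing $1/(\Omega+W)$ attains this rate, and every design that attains it has the same limiting distribution as that grid. For narrow main lobes we find the limiting optimal concentration in every dimension. For the peak sidelobe, irregular designs do outperform the Dolph–Chebyshev window, and we determine to leading order how many samples they save.

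## 1 Introduction

Suppose that a centered stationary process $Y$ on $\mathbb R$ with spectral density $S$ is observed on a *design* $X=\{x_1,\dots,x_n\}$ of distinct locations. The estimator $\hat S(\xi)=|\sum_j\alpha_je^{-2\pi i\xi x_j}Y(x_j)|^2$ has mean
$$
\mathbb E\hat S(\xi)=\int_{\mathbb R}|H_\alpha(\xi-\omega)|^2S(\omega)\,d\omega,\qquad H_\alpha(\omega)=\sum_{j=1}^n\alpha_je^{-2\pi i\omega x_j}.
$$
Since $H_\alpha$ is almost periodic, it can be kept small only on a bounded range of frequencies. Geoga and Beckman [1] fix a maximum controlled frequency $\Omega$ and compute weights for which $H_\alpha$ reproduces on $[-\Omega,\Omega]$ a window concentrated in $[-W,W]$. The broadband bias arising in the controlled band is governed by the *leakage*
$$
L(H)=\frac{\int_E|H|^2}{\int_{-\Omega}^{\Omega}|H|^2},\qquad E=\{\omega:W\le|\omega|\le\Omega\}.
$$
Write $L(X)=\min_{\alpha\ne0}L(H_\alpha)$. The minimizer is the generalized prolate sequence of Bronez [2], and $1-L(X)$ is the top eigenvalue of his generalized eigenvalue problem.

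Both methods take the design as given. When it can be chosen, [1] points to Gaussian quadrature, with Gauss–Legendre nodes as a simple option. This raises the question of how small
$$
L_n=\inf_{|X|=n}L(X)
$$
can be. Freeing the locations doubles the number of parameters, and it allows clustered points with large cancelling weights. Can such a design suppress leakage faster than a grid?

For a prescribed regular grid, the optimal windows were found by Dolph [3] for the peak sidelobe and by Slepian [4] for energy. In antenna design, positions have long been optimized numerically [5] or drawn at random [6]. Fuchs and Fuchs [7] showed that Dolph–Chebyshev arrays are optimal or nearly optimal when the *length* of the array is prescribed. That problem is convex, whereas prescribing the *number* of points is not.

Lower bounds valid for every design come from inequalities for exponential sums. The Turán–Nazarov inequality [8] (see [9] for a recent proof) gives $L_n\ge e^{-Cn}$ for $W\le\Omega/2$, with an exponent that does not shrink with $W/\Omega$. For integer frequencies on the circle, Nazarov [10] obtained an exponent proportional to the measure of the omitted set, without a sharp constant. Zhang [11] studies extrapolation from a single interval. A one-sided bound cannot have an exponent of smaller order than $n\sqrt{W/\Omega}$, because Chebyshev polynomials are limits of exponential sums. Finally, the inequality $|H(0)|^2\le\frac n\Omega\int_{-\Omega}^\Omega|H|^2$ of Borwein and Erdélyi [12] corresponds to the limit $W\to0$.

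Here we find the exact exponent of $L_n$ for every $W/\Omega$, which to our knowledge was not known for any value of this ratio. The key step compares bandlimited functions that vanish on $X$ at the two bandwidths $\Omega-W$ and $\Omega+W$. Wherever a point of $X$ lies, it contributes at most a fixed amount to this comparison, and that amount is the Dolph–Chebyshev exponent.

## 2 Limits on the concentration of a spectral window

Throughout, $0<W<\Omega$, weights may be complex, and
$$
B=\Omega-W,\qquad P=\Omega+W,\qquad \gamma=\operatorname{arccosh}\sec\frac{\pi W}{P}=\log\cot\frac{\pi B}{4P}.
$$
We have $\gamma\ge\pi W/P$ and $e^\gamma\ge P/B$, and $\gamma\sim\pi W/\Omega$ as $W/\Omega\to0$. The letter $C$ denotes absolute constants. The theorems are proved in Appendix A.

### 2.1 Windows on a regular grid

Let $T_k$ be the Chebyshev polynomial of degree $k\ge0$. For an integer $r\ge1$, put
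$$
D(\omega)=\frac{T_k\big(\cos(\pi\omega/P)/\cos(\pi W/P)\big)}{\cosh k\gamma}\cdot\frac{\sin(\pi r\omega/P)}{r\sin(\pi\omega/P)}.\tag{2.1}
$$
This window uses $n=k+r$ consecutive points of spacing $1/P$, and $|D|\le D(0)=1$. The case $r=1$ is the Dolph–Chebyshev window. On $E$ the first factor has modulus at most $2e^{-k\gamma}$, so Parseval's identity gives
$$
\int_W^\Omega|D|^2\le\frac{4P}{r}e^{-2k\gamma},\qquad \int_{-\Omega}^\Omega|D|^2\ge P\sum_j|\alpha_j|^2\ge\frac Pn.\tag{2.2}
$$
Thus $L(D)\le8(n/r)e^{-2\gamma(n-r)}$. Taking $r=\min(n,\lceil1/\gamma\rceil)$ yields
$$
L(D)\le60(1+\gamma n)e^{-2\gamma(n-1)}.\tag{2.3}
$$

### 2.2 Extension to arbitrary designs

Our main result is that no design improves the exponent in (2.3).

**Theorem 1.** *For all $n\ge1$ and $0<W<\Omega$,*
$$
\frac{e^{-2\gamma(n+1)}}{C(1+\gamma n)^6}\le L_n\le60(1+\gamma n)e^{-2\gamma(n-1)}.
$$
*In particular, for fixed $W$ and $\Omega$,*
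$$
\lim_{n\to\infty}L_n^{1/n}=\tan^2\Big(\frac\pi4\cdot\frac{\Omega-W}{\Omega+W}\Big).
$$

Nothing is assumed about the separation of the points, the length of the design or the size of the weights. For fixed $W/\Omega$, any leakage level reached with $n$ irregular samples is also reached with $n+O(\log n)$ equispaced ones.

### 2.3 Choosing the locations

At large scales, the grid is the only design with the optimal rate.

**Theorem 2.** *Fix $W$ and $\Omega$. Suppose that $|X_n|=n$ and $L(X_n)\le e^{-2\gamma n+o(n)}$ along a sequence $n\to\infty$. Then there are centers $s_n\in\mathbb R$ such that*
$$
\frac1n\sum_{x\in X_n}\delta_{P(x-s_n)/n}\longrightarrow\operatorname{Unif}\big[-\tfrac12,\tfrac12\big]\quad\text{weakly}.
$$

**Corollary 1.** *Fix $W$ and $\Omega$. There is $\gamma_*<\gamma$ such that, for all large $n$, the $n$ Gauss–Legendre nodes of any interval satisfy $L(X)\ge e^{-2\gamma_*n}$.*

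*Proof.* Otherwise Theorem 2 applies along a subsequence. But Legendre nodes have the arcsine limit law, so no affine normalization of them converges to a uniform law. ∎

### 2.4 Narrow main lobes and higher dimensions

In applications, $n$ and $\Omega$ often grow together while the main lobe stays fixed. In this regime the optimal concentration has an exact limit.

Let $\mathcal R\subset[-W,W]^d$ have positive measure. For a design $X\subset\mathbb R^d$ and a volume $V>0$, define
$$
\lambda(X)=\max_{\alpha\neq0}\frac{\int_{\mathcal R}|H_\alpha|^2}{\int_{[-\Omega,\Omega]^d}|H_\alpha|^2},\qquad
\Lambda(V)=\sup\Big\{\int_{\mathcal D}|g|^2:\ |\mathcal D|=V,\ \|g\|_2=1,\ \hat g=0\text{ off }\mathcal R\Big\}.
$$
Thus $\Lambda(V)$ is the best prolate concentration available from continuous observation of a domain of volume $V$.

**Theorem 3.** *Every design of $n$ points in $\mathbb R^d$ satisfies*
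$$
\lambda(X)\le\Lambda\big(n/(\Omega-W)^d\big).
$$
*If $\mathcal R$ and $W$ are fixed, $\Omega\to\infty$ and $n/\Omega^d\to V\in(0,\infty)$, then $\sup_{|X|=n}\lambda(X)\to\Lambda(V)$. Subsets of cubic grids attain this limit.*

For $d=1$ and $\mathcal R=[-W,W]$, Abreu and Speckbacher [13] recently proved the Donoho–Stark conjecture that an interval attains $\Lambda(V)$. Hence $\Lambda(V)=\lambda_0(\pi WV)$, where $\lambda_0(c)$ is the top eigenvalue of the kernel $\frac{\sin c(s-t)}{\pi(s-t)}$ on $[-1,1]$. Theorem 3 therefore bounds Bronez's eigenvalue by a classical prolate eigenvalue:
$$
1-L(X)\le\lambda_0\Big(\frac{\pi nW}{\Omega-W}\Big).\tag{2.4}
$$

### 2.5 Controlling the peak sidelobe

The bias caused by a strong spectral line depends on $\max_E|H|$. Let $N(\varepsilon)$ be the least number of points that carry a window with $H(0)=1$ and $\max_E|H|\le\varepsilon$. The Dolph–Chebyshev window uses $1+\lceil\gamma^{-1}\operatorname{arccosh}(1/\varepsilon)\rceil$ points.

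**Theorem 4.** *Let $K=\Omega/W\ge2$ and $0<\varepsilon\le K^{-1/2}$. Then*
$$
\Big|\gamma N(\varepsilon)-\log\frac1{\varepsilon\sqrt K}\Big|\le C\log\log\frac3\varepsilon.
$$

So in this range, free locations lower the peak sidelobe by a factor $\sqrt{\Omega/W}$, up to powers of $\log(1/\varepsilon)$, and by no more. The design in the proof is a block of consecutive grid points together with about $K$ randomly chosen ones.

## 3 Numerical illustrations

The table evaluates the asymptotic reduction in leakage per additional sample. The optimal value is $20\gamma/\log10$ decibels. For the Nyquist grid of spacing $1/(2\Omega)$, Slepian's rate [4] is given by the same formula with $2\Omega$ in place of $P$ in $\gamma=\operatorname{arccosh}\sec(\pi W/P)$.

| $\Omega/W$ | Nyquist grid (dB per sample) | Best possible design (dB per sample) |
|---|---|---|
| 2 | 7.66 | 11.44 |
| 3 | 4.77 | 7.66 |
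| 10 | 1.37 | 2.52 |
| 100 | 0.136 | 0.270 |

By Theorem 1, widening the grid spacing to $1/P$ achieves the whole improvement.

For the peak sidelobe, take $\varepsilon=K^{-a}$ with $a>1/2$ and let $K\to\infty$. Theorem 4 gives $N(\varepsilon)\sim(a-\frac12)K\log K/\pi$, while the Dolph–Chebyshev window needs about $aK\log K/\pi$ points. At the level $\varepsilon=W/\Omega$, an irregular design asymptotically halves the number of samples.

## 4 Discussion

The value of irregular sampling depends on how leakage is measured. For energy, grids have the optimal exponential rate and the optimal narrow-lobe limit. For the peak sidelobe, scattered points help by spreading the leaked energy across the controlled band.

These results concern frequencies in $[-\Omega,\Omega]$. The optimal grid has full-height aliases at $\pm P$, so irregular designs may still be preferable when $S$ has substantial mass outside that band. We have not determined the exact polynomial factor in Theorem 1, or the exponential rate in dimension $d\ge2$.

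## Appendix A. Proofs

We write $z=x+iy$. The Riesz measure of a subharmonic function $u$ is $\nu_u=\Delta u/2\pi$, so that of $\pi|y|$ is Lebesgue measure on $\mathbb R$. A *Jensen measure* for $x_0\in\mathbb R$ is a compactly supported probability measure $\mu$ on $\mathbb C$ such that $u(x_0)\le\int u\,d\mu$ for every subharmonic $u$ on $\mathbb C$.

Besides standard facts about subharmonic functions [17, Chapter III], we use the following results.

**(R1) Edwards duality** [14]. If $\varphi:\mathbb C\to\mathbb R$ is continuous and has a subharmonic minorant, then its largest subharmonic minorant $u$ satisfies $u(x_0)=\inf_\mu\int\varphi\,d\mu$. The infimum is over Jensen measures for $x_0$.

**(R2) Ohsawa–Takegoshi extension** [15]. If $u$ is subharmonic on $\mathbb C$ and $u(0)>-\infty$, there is an entire function $f$ with
$$
f(0)=e^{u(0)},\qquad\int_{\mathbb C}|f|^2e^{-2u}(1+|z|^2)^{-2}\,dx\,dy\le C.
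$$

**(R3) Fuchs's asymptotic** [16]. As $c\to\infty$, $1-\lambda_0(c)\sim4\sqrt{\pi c}\,e^{-2c}$. Since $\lambda_0$ is increasing and less than one, it follows that $1-\lambda_0(c)\ge e^{-2c}/C$ for all $c>0$.

In the proofs, the theorem of [13] is used only through (2.4), to make the prefactor in Theorem 1 uniform in $W/\Omega$. Theorem 4 needs this uniformity. The exponential rate and Theorem 2 do not.

### Proof of Theorem 1

The upper bound is (2.3). The lower bound needs two lemmas. The first extends the translation-averaging argument of Borwein and Erdélyi [12], and we give it in the $d$-dimensional setting of Section 2.4.

Let $I=[-B/2,B/2]^d$ and $e_x(\omega)=e^{-2\pi i\omega\cdot x}$. Let $\Pi$ be the orthogonal projection of $L^2(I)$ onto the span of $e_{x_1},\dots,e_{x_n}$, and let $b_1,\dots,b_n$ be an orthonormal basis of that span. Define
$$
\rho(x)=B^{-d}\|\Pi e_x\|^2=B^{-d}\sum_k|\langle e_x,b_k\rangle|^2.
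$$
Then $0\le\rho\le1$, with $\rho<1$ off $X$. By Plancherel's theorem, $\int\rho=n/B^d$.

**Lemma 1.** *Let $H=H_\alpha\neq0$, and let $g$ be the inverse Fourier transform of $G=H\mathbf 1_{\mathcal R}$. Then*
$$
\frac{\int_{\mathcal R}|H|^2}{\int_{[-\Omega,\Omega]^d}|H|^2}\le\frac{\int\rho|g|^2}{\int|g|^2}\le\Lambda(n/B^d).
$$

*Proof.* Let $G_s$ and $H_s$ be the restrictions of $G(s+\cdot)$ and $H(s+\cdot)$ to $I$. Each $H_s$ lies in the range of $\Pi$, so
$$
\|G_s\|^2=\langle G_s,H_s\rangle=\langle\Pi G_s,H_s\rangle.
$$
We have $G_s=0$ unless $s\in[-P/2,P/2]^d$, and for these $s$ we have $s+I\subset[-\Omega,\Omega]^d$. Integrating over this cube and applying Cauchy–Schwarz gives
$$
B^d\|G\|_2^2\le\Big(\int\|\Pi G_s\|^2ds\Big)^{1/2}\Big(B^d\int_{[-\Omega,\Omega]^d}|H|^2\Big)^{1/2}.
$$
The function $s\mapsto\langle G_s,b_k\rangle$ is the Fourier transform of $g(x)\langle e_x,b_k\rangle$. Hence $\int\|\Pi G_s\|^2ds=B^d\int\rho|g|^2$. Since $\|G\|_2=\|g\|_2$, this proves the first inequality.

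For the second, among functions $0\le\rho\le1$ with a given integral, $\int\rho|g|^2$ is maximized by the indicator of a set on which $|g|$ is largest. ∎

The second lemma concerns potentials of Jensen measures, which Khabibullin [18] and Koosis [19] used to study zeros of entire functions. The *potential* of a Jensen measure $\mu$ for $x_0$ is
$$
J(z)=\int\log|z-\zeta|\,d\mu(\zeta)-\log|z-x_0|,\qquad z\ne x_0.
$$
It is nonnegative and subharmonic off $x_0$. Testing $\mu$ against harmonic polynomials shows that $\int(\zeta-x_0)^kd\mu=0$ for all $k\ge1$, which is equivalent to $J=0$ near infinity. If $u$ is subharmonic on $\mathbb C$ and $u(x_0)>-\infty$, the Riesz decomposition in a large disk and Fubini's theorem give
$$
\int u\,d\mu=u(x_0)+\int J\,d\nu_u.\tag{A.1}
$$
In particular,
$$
\|J\|_1:=\int_{\mathbb R}J\,dx=\pi\int|\operatorname{Im}\zeta|\,d\mu.\tag{A.2}
$$

For $t>0$, put $J^t=\max(J-t,0)$. The function $J^t+\log|z-x_0|$ is a maximum of two subharmonic functions on $\mathbb C$, and it equals $\log|z-x_0|$ near infinity. It is therefore the logarithmic potential of a compactly supported probability measure $\mu^t$ whose moments about $x_0$ vanish. So (A.1) and (A.2) also hold for the pair $(\mu^t,J^t)$.

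**Lemma 2.** *For every such potential and every $t>0$,*
$$
\|J^t\|_1\le\kappa(t)\|J\|_1,\qquad\kappa(t)=\frac4\pi\arctan e^{-t}.
$$

Note that $\kappa(\gamma)=B/P$. The proof uses a harmonic comparison function on a strip, in the manner of the sharp inequalities for conjugate functions [20, 21].

*Proof.* We may assume that $x_0=0$ and $\|J\|_1>0$. Put $\zeta^-=\operatorname{Re}\zeta-i|\operatorname{Im}\zeta|$. For $y>0$, define
$$
F(z)=\int\log(z-\zeta^-)\,d\mu(\zeta)-\log z,
$$
with arguments in $(0,\pi)$. Then
$$
\operatorname{Re}F(z)\ge\max(J(z),J(\bar z))\ge0,\tag{A.3}
$$
and $\operatorname{Re}F$ has vertical boundary values $J(x)$. Since $\int\operatorname{Re}\zeta\,d\mu=0$, (A.2) gives
$$
F(iy)=\frac{\|J\|_1}{\pi y}+O(y^{-2})\qquad(y\to\infty).\tag{A.4}
$$

The bounded harmonic function $\operatorname{Im}F$ has boundary values $A(x)-\pi\mathbf 1_{x<0}$, where $A(x)=\int\arg(x+i0-\zeta^-)\,d\mu$ is nonincreasing with values in $[0,\pi]$. These boundary values lie in $[A(0)-\pi,A(0)]$. Set
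$$
q_\infty=\pi/2-A(0),\qquad p+iq=F+iq_\infty.
$$
As $F$ is nonconstant, we have $p>0$ and $|q|<\pi/2$ in the upper half-plane.

For $|q|<\pi/2$, the function
$$
k_q(s)=\frac1\pi\operatorname{Re}\operatorname{sech}(s+iq)=\frac{\cosh s\cos q}{\pi(\sinh^2s+\cos^2q)}
$$
is an even probability density. For $r>0$ its mass on $[-r,r]$ is
$$
\Theta(r,q)=\frac2\pi\arctan\frac{\sinh r}{\cos q},
$$
which we extend continuously by $\Theta(r,\pm\pi/2)=1$.

Let $\tau(s)=\max(-t,\min(s,t))$, and define
$$
U(p,q)=\int\tau(s)k_q(p-s)\,ds=\int\frac{\tau(s+p)-\tau(s-p)}2\,k_q(s)\,ds.
$$
The first expression shows that $U$ is bounded and harmonic in the strip. For $p>0$, the fraction in the second expression lies between $0$ and $\min(p,t)$. It equals $p$ for $|s|\le t-p$ and vanishes for $|s|\ge t+p$. Hence
$$
p\,\Theta(t-p,q)\le U(p,q)\le\min(p,t)\,\Theta(t+p,q),
$$
where the first inequality is for $p<t$.

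Now $U(p(z),q(z))$ is bounded and harmonic in the upper half-plane, so it is the Poisson integral of its boundary values. The Poisson kernel at $iy$ is at most $1/(\pi y)$. Evaluate at $iy$, multiply by $\pi y$, and let $y\to\infty$. By (A.4) and the two bounds on $U$,
$$
\Theta(t,q_\infty)\|J\|_1\le\int_{\mathbb R}\min(J,t)\,\Theta(t+J,q)\,dx.\tag{A.5}
$$
Since $\Theta\le1$ and $\Theta(t,q_\infty)\ge\Theta(t,0)=1-\kappa(t)$, this gives $(1-\kappa(t))\|J\|_1\le\|J\|_1-\|J^t\|_1$. ∎

*Proof of the lower bound.* Take $d=1$ and $\mathcal R=[-W,W]$, and write $L=L(H)$. Lemma 1 gives
$$
\int(1-\rho)|g|^2\le L\|g\|_2^2,\qquad(1-L)\|g\|_2^2\le\frac nB\|g\|_\infty^2,\tag{A.6}
$$
with norms taken on $\mathbb R$. The function $g$ is entire, and $|g(z)|\le\|G\|_1e^{2\pi W|y|}$.

**Step 1: an envelope.** Let $Q(z)=\prod_j(z-x_j)$. Choose $\delta>0$ so small that
$$
\int_{\mathbb R\cap\{|Q|<\delta\}}|g|^2\le\int(1-\rho)|g|^2,\tag{A.7}
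$$
and that $\{|Q|\le\delta\}$ has $n$ components, each within distance one of the point $x_j$ it contains. The function $\psi=\log\max(|Q|,\delta)$ is continuous and subharmonic. Its Riesz measure $\nu$ has total mass $n$, with mass one on each component.

Put $B_n=B(1-\frac1{2n})$, and let $u$ be the largest subharmonic minorant of $\pi B_n|y|-\psi$. It is finite at every real $x_0$, because
$$
n\log\left|\frac{\sin(\pi B_n(z-x_0)/n)}{z-x_0}\right|
$$
becomes a minorant after subtracting a constant. Set $v=u+\psi$, so that $v\le\pi B_n|y|$. By (R1), (A.1) and (A.2),
$$
-v(x_0)=\sup_J\Big\{\int J\,d\nu-B_n\|J\|_1\Big\},\tag{A.8}
$$
where $J$ ranges over potentials of Jensen measures for $x_0$.

Define $w=\log|g|+v$ and $M=\sup_{\mathbb R}w$. The function $w$ is subharmonic, and $\nu_w\ge\nu$. Since $2W+B_n\le P$, the function $w-\pi P|y|$ is bounded above. The maximum principle in each half-plane gives
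$$
Z:=M+\pi P|y|-w\ge0.
$$

**Step 2: $\|g\|_\infty\le e^{M+\gamma n+2}$.** Let $x_0\in\mathbb R$ with $g(x_0)\ne0$, and let $J$ be as in (A.8). Applying (A.1) and (A.2) to $(\mu^t,J^t)$ gives
$$
w(x_0)+\int J^td\nu\le\int w\,d\mu^t=M+P\|J^t\|_1-\int Z\,d\mu^t.
$$
Since $J=J^t+\min(J,t)$, it follows that
$$
\begin{aligned}
&w(x_0)+\int J\,d\nu-B_n\|J\|_1\\
&\qquad\le M+\int\min(J,t)\,d\nu+P\|J^t\|_1-B_n\|J\|_1-\int Z\,d\mu^t.
\end{aligned}\tag{A.9}
$$
Take $t=\gamma_n:=\log\cot\frac{\pi B_n}{4P}$, for which $\kappa(t)=B_n/P$. By Lemma 2, the right side is at most $M+n\gamma_n$. By (A.8), the supremum of the left side over $J$ is $\log|g(x_0)|$.

For $0<\theta\le\pi/4$ we have $-\theta\frac{d}{d\theta}\log\cot\theta=2\theta/\sin2\theta\le\pi/2$. Thus
$$
\gamma_n-\gamma\le\frac\pi2\log\frac B{B_n}\le\frac2n,
$$
and the claim follows.

**Step 3: bounding $M$ by the leakage.** Let $x_0\in\mathbb R$ satisfy $|Q(x_0)|\ge\delta$. The subharmonic function $\tilde v=u+\log|Q|$ satisfies $\tilde v\le v$, with equality at $x_0$. Put $\eta=\pi B/(4n)$. After translation and scaling, (R2) gives an entire function $f$ with
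$$
f(x_0)=e^{v(x_0)},\qquad\int_{\mathbb C}\frac{|f|^2e^{-2\tilde v}}{(1+\eta^2|z-x_0|^2)^2}\,dx\,dy\le\frac C{\eta^2}.
$$
Near $x_j$, the weight $e^{-2\tilde v}$ is at least a positive multiple of $|z-x_j|^{-2}$. Hence $f$ vanishes on $X$. Let
$$
\phi(z)=f(z)\Big(\frac{\sin\eta(z-x_0)}{\eta(z-x_0)}\Big)^2.
$$
We have $|\sin\zeta/\zeta|^2\le2e^{2|\operatorname{Im}\zeta|}/(1+|\zeta|^2)$ and $\pi B_n+2\eta=\pi B$, so
$$
\int_{\mathbb C}|\phi|^2e^{-2\pi B|y|}\,dx\,dy\le C\eta^{-2}.
$$
The sub-mean inequality on disks of radius $1/B$ shows that $|\phi|e^{-\pi B|y|}$ is bounded. Integrating the same inequality along $\mathbb R$ gives $\|\phi\|_2^2\le CB\eta^{-2}$.

By the Paley–Wiener theorem, $\phi(x)=\langle e_x,h\rangle$ for some $h\in L^2(I)$ with $\|h\|=\|\phi\|_2$. Because $\phi$ vanishes on $X$, we have $\Pi h=0$. Therefore
$$
e^{2v(x_0)}=|\phi(x_0)|^2\le B(1-\rho(x_0))\|\phi\|_2^2\le Cn^2(1-\rho(x_0)).
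$$
Where $|Q|<\delta$ on $\mathbb R$, we use $v\le0$ and (A.7) instead. With (A.6), this gives
$$
\int_{\mathbb R}e^{2w}\le Cn^2L\|g\|_2^2.
$$

In each half-plane, $e^{2w-2\pi P|y|}$ is bounded, subharmonic and upper semicontinuous up to the boundary. It is thus dominated by the Poisson integral of its values on $\mathbb R$, so
$$
\int e^{2w(x+iy)}dx\le e^{2\pi P|y|}\int_{\mathbb R}e^{2w}.
$$
The sub-mean inequality on disks of radius $1/P$ now gives $e^{2M}\le CP\int_{\mathbb R}e^{2w}$. Using the second inequality in (A.6), we obtain
$$
(1-L)e^{2M}\le Cn^3\frac PB\,L\,\|g\|_\infty^2.\tag{A.10}
$$

**Step 4: conclusion.** Step 2, (A.10) and $P/B\le e^\gamma$ give
$$
L\ge C^{-1}n^{-3}e^{-\gamma(2n+1)}.
$$
This already determines the exponential rate. If $\gamma^2n\ge1$, then $n^3\le(\gamma n)^6$ and the theorem follows.

If $\gamma^2n<1$, then $\gamma<1$ and $W/B\le e^\gamma W/P\le\gamma$. Hence
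$$
\frac{\pi nW}B=\frac{\pi nW}P\Big(1+\frac{2W}B\Big)\le\gamma n(1+2\gamma)\le\gamma n+2.
$$
Inequality (2.4) follows from Lemma 1 and [13]. Together with (R3), it gives $L\ge e^{-2\gamma n}/C$. ∎

### Proof of Theorem 2

We examine when the preceding proof is nearly sharp. Both quadratic forms defining $L(X_n)$ have real symmetric matrices, so we may take real optimal weights. Then $g$ is real on $\mathbb R$, and $Z(\bar z)=Z(z)$.

Translate $X_n$ so that $|g(0)|=\|g\|_\infty$. The hypothesis and (A.10) give
$$
\log|g(0)|\ge M+\gamma n-o(n).
$$
Choose $J$ within one of the supremum in (A.8) at $x_0=0$. Put $J_n(z)=J(nz)$ and $Z_n(z)=Z(nz)/n$. Let $\mu_n^t$ and $\nu_n$ be the images of $\mu^t$ and $\nu/n$ under $z\mapsto z/n$. By the choice of $\delta$, it suffices to show that $\nu_n$ converges to the uniform law on $[-\frac1{2P},\frac1{2P}]$.

**Step 1: three vanishing deficits.** Dividing (A.9) by $n$ gives, for every $t>0$,
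$$
\gamma-o(1)\le\int\min(J_n,t)\,d\nu_n+P\|J_n^t\|_1-B_n\|J_n\|_1-\int Z_n\,d\mu_n^t.\tag{A.11}
$$
By Lemma 2, the right side is at most $t+(P\kappa(t)-B_n)\|J_n\|_1$. Taking $t=\gamma+1$ shows that $\|J_n\|_1$ is bounded. Any limit point $m$ of $\|J_n\|_1$ then satisfies
$$
t-\gamma+Pm(\kappa(t)-\kappa(\gamma))\ge0\qquad(t>0).
$$
The left side vanishes at $t=\gamma$, so its derivative vanishes there too. Since $\kappa'=-\frac2\pi\operatorname{sech}$, we conclude that
$$
\|J_n\|_1\to\pi R,\qquad R=\frac{\cosh\gamma}{2P}.
$$
Taking $t=\gamma$ in (A.11) now shows that each of the following nonnegative quantities tends to zero:
$$
\gamma-\int\min(J_n,\gamma)\,d\nu_n,\qquad\kappa(\gamma)\|J_n\|_1-\|J_n^\gamma\|_1,\qquad\int Z_n\,d\mu_n^\gamma.\tag{A.12}
$$

**Step 2: the support.** Apply (A.1) to $\zeta\mapsto\pi|\operatorname{Im}\zeta-y|$. The triangle inequality and (A.2) give $\int J_n(x+iy)\,dx\le\|J_n\|_1$ for every $y$. The sub-mean inequality on the disk of radius $|z|$ about $z$ then yields
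$$
J_n(z)\le\frac{2\|J_n\|_1}{\pi|z|}.\tag{A.13}
$$

Let $p_n+iq_n$ and $q_{\infty,n}$ be associated with $J_n$ as in Lemma 2. By (A.5), the second quantity in (A.12) is at least
$$
\big(\Theta(\gamma,q_{\infty,n})-\Theta(\gamma,0)\big)\|J_n\|_1+\int_{\mathbb R}\min(J_n,\gamma)\big(1-\Theta(\gamma+J_n,q_n)\big)\,dx.
$$
Both terms are nonnegative, so both tend to zero. The first gives $q_{\infty,n}\to0$. For fixed $r>0$, (A.13) bounds $J_n$ uniformly on $|x|\ge r$. On that set the integrand in the second term is therefore at least a fixed positive multiple of $\sinh J_n\cos q_n$. Thus
$$
\int_{|x|\ge r}\sinh J_n\cos q_n\,dx\to0.\tag{A.14}
$$

The function $\Phi_n=\sinh(p_n+iq_n)$ has positive real part $\sinh p_n\cos q_n$. By (A.4), its Herglotz representation is
$$
\Phi_n(z)=i\sin q_{\infty,n}+\frac i\pi\int\frac{d\sigma_n(s)}{z-s},\qquad\sigma_n(\mathbb R)=\|J_n\|_1\cos q_{\infty,n}\to\pi R.
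$$
Each $p_n$ is bounded near every nonzero real point. Hence, off the origin, $\sigma_n$ is absolutely continuous with density $\sinh J_n\cos q_n$. By (A.14), $\sigma_n\to\pi R\,\delta_0$, and so $\Phi_n(z)\to iR/z$.

It follows that $p_n\to J_\infty:=\operatorname{Re}\operatorname{arcsinh}(iR/z)$ in the upper half-plane. Extended by reflection, $J_\infty$ is continuous on $\mathbb C\setminus\{0\}$. On the real line it equals $\operatorname{arccosh}(R/|x|)$ for $|x|\le R$ and vanishes elsewhere. In particular, $J_\infty(x)<\gamma$ for $|x|>\frac1{2P}$.

By (A.3), $\limsup J_n\le J_\infty$ off the real line. The sub-mean inequality, (A.13) and Fatou's lemma then give $\limsup J_n(z_n)\le J_\infty(x)$ whenever $z_n\to x\ne0$.

The first quantity in (A.12) shows that $\nu_n\{J_n<\gamma-\epsilon\}\to0$ for every $\epsilon>0$. Hence $(\nu_n)$ is tight by (A.13). Each $\nu_n$ is supported within $1/n$ of $\mathbb R$, so every weak limit is a probability measure on $[-\frac1{2P},\frac1{2P}]$.

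**Step 3: the density.** By (A.13), the measures $\mu_n^\gamma$ are supported in a fixed disk. Also,
$$
\pi\int|\operatorname{Im}\zeta|\,d\mu_n^\gamma=\|J_n^\gamma\|_1\to\kappa(\gamma)\pi R>0.
$$
So for large $n$ they give mass bounded away from zero to a fixed compact subset of $\mathbb C\setminus\mathbb R$. By the third quantity in (A.12), there are points $z_n$ in that set with $Z_n(z_n)\to0$.

Consider the subharmonic functions $w_n=\pi P|y|-Z_n\le\pi P|y|$. By compactness, any subsequence has a further subsequence along which $z_n\to z_*\notin\mathbb R$ and $w_n$ converges in $L^1_{\rm loc}$ to a subharmonic function $w_\infty\le\pi P|y|$. Hartogs' lemma gives equality at $z_*$. The maximum principle and symmetry then force $w_\infty=\pi P|y|$.

The Riesz measure of $w_n$ dominates $\nu_n$ and converges to $P\,dx$. Every weak limit of $\nu_n$ is therefore at most $P\,dx$. It is also a probability measure on an interval of length $1/P$, so it is uniform on that interval. ∎

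### Proof of Theorem 3

The inequality is Lemma 1. Since $|g|^2\le|\mathcal R|\|g\|_2^2$ when $\hat g$ vanishes off $\mathcal R$, the function $\Lambda$ is Lipschitz. Hence $\limsup\sup_X\lambda(X)\le\Lambda(V)$.

Conversely, fix $\epsilon>0$. By continuity of $\Lambda$ and outer regularity, there are an open set $\mathcal D$ with $|\mathcal D|<V$ and a unit vector $g$ with spectrum in $\mathcal R$ such that $\int_{\mathcal D}|g|^2>\Lambda(V)-\epsilon$. Approximating $g\mathbf 1_{\mathcal D}$ in $L^2$ and normalizing gives a unit vector $h\in C_c^\infty(\mathcal D)$ with
$$
\int_{\mathcal R}|\hat h|^2\ge|\langle h,g\rangle|^2>\Lambda(V)-\epsilon.
$$

Choose $a>1$ with $a^d|\mathcal D|<V$, and give each $x\in(a\Omega)^{-1}\mathbb Z^d$ the weight $(a\Omega)^{-d}h(x)$. As $h$ has compact support in $\mathcal D$, at most $n$ weights are nonzero once $\Omega$ is large. Poisson summation gives
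$$
H(\omega)=\sum_{k\in\mathbb Z^d}\hat h(\omega+a\Omega k).
$$
Since $a>1$ and $\hat h$ decays rapidly, $\|H-\hat h\|_{L^2([-\Omega,\Omega]^d)}\to0$. The concentration of $H$ thus tends to $\int_{\mathcal R}|\hat h|^2>\Lambda(V)-\epsilon$. ∎

### Proof of Theorem 4

For $K\ge2$ we have $2/K\le\gamma\le4/K$.

**Lower bound.** Let $H$ have $n$ terms, with $H(0)=1$ and $\max_E|H|\le\varepsilon$. Apply Lemma 1 with a half-width $W_0$ in place of $W$, and use $\Lambda(V)\le2W_0V$. Letting $W_0\to0$ recovers the inequality of [12], so
$$
1\le\frac n\Omega\int_{-\Omega}^\Omega|H|^2\le\frac{2n\varepsilon^2}{L_n}.
$$
Put $\beta=\gamma n$, so that $2n\le K\beta$. Theorem 1 gives $1\le C(1+\beta)^7e^{2\beta}K\varepsilon^2$, that is,
$$
\beta\ge\log\frac1{\varepsilon\sqrt K}-\frac72\log(1+\beta)-C.
$$
This proves the lower bound when $\beta\le\log(1/\varepsilon)$. In the other case the lower bound is immediate.

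**Upper bound.** We may assume that $\varepsilon$ is below a small absolute constant, since otherwise the Dolph–Chebyshev window gives $\gamma N(\varepsilon)\le C$. Put $\ell=\log(1/\varepsilon)$, so that $\log K\le2\ell$. Rescale so that $P=1$. Then $W=1/(K+1)\le1/3$, and $E$ reduces modulo one to $W\le|\omega|\le1/2$.

We start with a grid window whose sidelobes have small energy. Set
$$
h=\frac W{4\ell},\qquad W'=W-2h,\qquad\gamma'=\operatorname{arccosh}\sec\pi W'.
$$
The derivative of $\operatorname{arccosh}\sec\pi s$ is at most $2\pi$ on $[0,\frac13]$, so $\gamma'\ge\gamma(1-1/\ell)$. Let $k$ be the least even integer with $e^{-k\gamma'}\le\varepsilon\sqrt K\ell^{-2}$, and let $r\in[K,K+2]$ be odd. Then
$$
\gamma(k+2r)\le\log\frac1{\varepsilon\sqrt K}+C\log\ell.\tag{A.15}
$$
Let $D$ be the window (2.1) with $W',\gamma'$ in place of $W,\gamma$. It is a trigonometric polynomial of period one, and (2.2) gives
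$$
\int_{W'\le|\omega|\le1/2}|D|^2\le4\varepsilon^2\ell^{-4}.
$$

Next we isolate these sidelobes. Let $s=\lceil\ell/h\rceil\le CK\ell^2$, and let $\Psi$ be $T_s(\cos\pi\omega/\cos\pi h)^2$, normalized to have integral one over a period. Before normalization, this function is at most one for $h\le|\omega|\le1/2$. As in (2.2), its integral is at least $e^{2\pi hs}/(4(s+1))$. The mass of $\Psi$ outside $[-h,h]$ is therefore at most $4(s+1)\varepsilon^{2\pi}\le\varepsilon^2$.

Let $\chi$ be the periodic convolution of $\Psi$ with $\mathbf 1_{[-W+h,W-h]}$. Then $0\le\chi\le1$. Moreover, $\chi\ge1-\varepsilon^2$ on $[-W',W']$ and $\chi\le\varepsilon^2$ on $E$.

The trigonometric polynomial $F=(1-\chi)D=\sum_jc_je^{-2\pi ij\omega}$ has degree at most some integer $m$ with $2\le m\le CK\ell^2$. Its $L^2$ norm over a period is at most $\varepsilon^2+2\varepsilon\ell^{-2}\le3\varepsilon\ell^{-2}$. By Cauchy–Schwarz,
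$$
A:=\sum_j|c_j|\le C\sqrt K\,\varepsilon/\ell.
$$

Finally we approximate $F$ with $r$ terms by Maurey's random sampling argument. Draw $r$ independent indices with probabilities $|c_j|/A$. Let $\tilde F$ be the average of the corresponding terms $A\frac{c_j}{|c_j|}e^{-2\pi ij\omega}$, so that $\mathbb E\tilde F=F$. By Bernstein's inequality, $\|F-\tilde F\|_\infty$ is at most twice its maximum over $8m$ equispaced points. Hoeffding's inequality and a union bound over these points give an outcome with
$$
\|F-\tilde F\|_\infty\le CA\sqrt{\frac{\log m}{r}}\le C\varepsilon\ell^{-1/2}.
$$

The window $H=D-\tilde F=\chi D+(F-\tilde F)$ has at most $k+2r$ terms. For small $\varepsilon$ it satisfies $|H(0)|\ge1/2$ and $\max_E|H|\le\varepsilon/2$. Dividing by $H(0)$ and using (A.15) completes the proof. ∎
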